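# Path-Following Solves Smoothed Linear Programs in $\tilde O\big((1+1/\sigma)\sqrt{n/m}\big)$ Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang observed that the relative derivatives of the central path are small on random problems, and that a dimension-free bound on them would give dimension-free progress per iteration. We bound the first relative derivative of a homogeneous central path in a smoothed model. An adversary chooses a linear program with $m$ equations and $n$ variables, in which each column together with its cost has norm at most one. Gaussian noise of standard deviation $\sigma\ge 1/n$ is added to the matrix and the costs. With high probability, the program is solved exactly, or found infeasible or unbounded, in $O((1+1/\sigma)\sqrt{n/m}\,\log^{5/2}n)$ iterations. An iteration uses one factorization and $O(\log n)$ back-solves in real arithmetic. For $n=O(m)$, this count is polylogarithmic when $1/\sigma$ is, and it is polynomially smaller than $\sqrt n$ when $\sigma\ge n^{-1/2+\epsilon}$.

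**Keywords:** Path-following, linear programming, smoothed analysis.

## 1 Introduction

Interior-point methods solve a linear program with $m$ equations and $n$ variables in $O(\sqrt n\log(1/\epsilon))$ iterations. Lee and Sidford [12] replaced $\sqrt n$ by $\sqrt m$, up to logarithmic factors. In computations, the count hardly grows with the dimension. Yang [19, Remark 2.3] pointed to the quantities responsible for this difference. The step of his arc-search algorithm is limited by ratios such as $|\dot x_i/x_i|$ and $|\ddot x_i/x_i|$. If they were bounded independently of $m$ and $n$, every iteration would make a fixed amount of progress. He found them below 2 on tens of thousands of random problems, but had no proof.

The classical probabilistic analyses do not give such a bound. The one-step analysis of Mizuno, Todd and Ye [13] is heuristic. The average-case results [2, 20] control the accuracy needed for termination, and keep a polynomial factor in the dimension. The same is true of the smoothed analyses of Spielman and Teng [15] and of Dunagan, Spielman and Teng [5], which give $O(\sqrt n\log(n/\sigma))$ iterations.

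Two recent results reduce the count in other ways. Vladu [18] obtains $\tilde O(n^{1/3})$ iterations for problems defined by M-matrices. Jiang, Kyng and Zöcklein [9] need only logarithmically many matrix inversions for every linear program, but follow each inversion by $\tilde O(n^2)$ sequential coordinate steps.

In this paper, the constraints are normalized and perturbed as in the smoothed analysis of the simplex method [16]. We follow the path obtained by regularizing the scaling equation of Khachiyan and Kalantari [10]. At each fixed, not too small, value of its parameter, we prove that
$$\|\dot x/x\|_\infty=O\big((1+1/\sigma)\sqrt{(n/m)\log n}\big)$$
with high probability (Theorem 3.1). This solves the homogeneous Phase 1 problem in $O((1+1/\sigma)\sqrt{n/m}\,\log^{3/2}n)$ iterations (Theorem 3.2). One more logarithmic factor gives the exact solution of the linear program (Theorem 3.3). Both counts assume $\sigma\ge1/n$. No feasible point is supplied, and neither feasibility nor boundedness is assumed.

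For $n=O(m)$, the smoothed number of linear systems is therefore linear in $1/\sigma$ and polylogarithmic in the dimension. We know of no earlier smoothed bound of this form. The result has limits. It gives no gain for $\sigma\le m^{-1/2}$, and it weakens when $n\gg m$. It concerns a homogeneous path rather than the usual primal-dual one. It bounds only the first derivative, which is all that our algorithm needs.

The proof conditions on a point of the path, as in the Kac–Rice method. The derivative then solves a linear system with fixed weights and an almost Gaussian matrix, and we analyze this system for arbitrary weights. The tools include leave-one-out arguments [6], a bootstrap of the kind used for local spectral laws [7], the negative second moment identity [17], and Gordon's inequality [8].

We write $e$ for the vector of ones, $e_i$ for the unit vectors, $X$ for $\mathrm{diag}(x)$, and $a_i$ for the columns of $A$. Inverses and quotients of vectors are element-wise. Unmarked norms are Euclidean or spectral, and $\|u\|_S^2=u^TSu$. The orthogonal projector onto $u^\perp$ is $\Pi_u$. The restriction of $u$ to an index set $B$ is $u_B$, padded with zeros when needed. The letter $C$ denotes absolute constants, and $C_p$ denotes constants that depend only on $p$.

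## 2 Path-Following for Smoothed Linear Programs

We study the pair
$$(LP)\quad \min\ c^Tx,\quad Ax=b,\ x\ge0,\qquad\qquad (DP)\quad\max\ b^T\lambda,\quad A^T\lambda+s=c,\ s\ge0,$$
with $A\in\mathbf R^{m\times n}$.

**Assumptions:**

1. $2\le m<n$, and $b$ is a fixed nonzero vector.
2. $(a_i,c_i)=(\bar a_i,\bar c_i)+\sigma g_i$, where $\|(\bar a_i,\bar c_i)\|\le1$, the $g_i$ are independent standard Gaussian vectors, and $\sigma\ge1/n$.

We normalize $\|b\|=1$. In the analysis we also divide $A$ and $c$ by $\sigma$, which does not affect the course of the algorithms. For $K\ge1$, a matrix $M+G$ is called *$K$-smoothed* if $G$ has independent standard Gaussian entries and $M$ is fixed, with columns $\mu_i$ of norm at most $K$.

### 2.1 A central path for the homogeneous problem

In Sections 2.1 and 2.2, $A$ is any nonzero $m\times n$ matrix. Its homogeneous problem is to
$$\text{find } y \text{ with } A^Ty>0,\quad\text{or find } x>0 \text{ with } Ax=0 .$$
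The *margin* of $A$ is $\gamma=\max_{\|y\|=1}\min_i a_i^Ty$.

For $t>0$, let $x=x(t)$ minimize the self-concordant function $\frac12\|Ax\|^2+\frac t2\|x\|^2-\sum\log x_i$. It is the unique positive solution of
$$y=Ax,\qquad A^Ty+tx=x^{-1}. \tag{1}$$
Multiplying by $x^T$ gives
$$\|y\|^2+t\|x\|^2=n. \tag{2}$$
A dot denotes $t\,d/dt$. Differentiating (1) gives
$$J\dot x=-tx,\qquad J=J(x,t)=A^TA+D^{-1},\qquad D=(tI+X^{-2})^{-1}. \tag{3}$$

**Lemma 2.1** *We have $\|\dot x/x\|\le\sqrt n$. If $y\neq0$, then $\dot x=\beta x+\nu$ with $|\beta|\le1$, where*
$$x^T\nu=0,\qquad \Pi_yA\nu=v,\qquad A^Tv+D^{-1}\nu=\alpha_1tx+\alpha_2x^{-1} \tag{4}$$
*for some $v\perp y$ and some $|\alpha_1|,|\alpha_2|\le2$.*

**Proof:** Since $J\succeq tI$, we have $\|\dot x/x\|^2\le\|\dot x\|_J^2\le t\|x\|^2\le n$, and $\beta=x^T\dot x/\|x\|^2$ lies in $[-1,0]$.

From $Jx=2x^{-1}$ we get $J(\dot x+x/2)=A^Ty$. Hence $\dot y=-y/2+AJ^{-1}A^Ty$. As $0\preceq AJ^{-1}A^T\preceq I$, the number $\beta'=y^T\dot y/\|y\|^2$ lies in $[-\frac12,\frac12]$. Put $\nu=\dot x-\beta x$ and $v=\dot y-\beta'y$. Substitution in $A\dot x=\dot y$ and (3) gives (4), with $\alpha_1=\beta'-\beta-1$ and $\alpha_2=-\beta-\beta'$. ∎

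### 2.2 Move along the central path

Let $\Phi_t(x)=A^TAx+tx-x^{-1}$. Call $\hat x>0$ *centered at $t$* if $\|\Phi_t(\hat x)\|_{J^{-1}}\le1/100$, where $J=J(\hat x,t)$. A Newton decrement $\delta<1$ implies local distance at most $\delta/(1-\delta)$ from the minimizer [14, Section 4.1]. So a centered point satisfies
$$\|\hat x-x(t)\|_J\le1/99. \tag{5}$$

Let $\pi$ clip each coordinate to the box $\mathcal Q=\{x:\|x/\hat x-e\|_\infty\le1/8\}$. For a target value $t'$, define
$$\tilde\Phi(x)=A^TAx+t'x-\pi(x)^{-1}+\hat X^{-2}(x-\pi(x)).$$
This map equals $\Phi_{t'}$ on $\mathcal Q$. Extending an objective quadratically outside a box in this way is a known device; see [4].

**Algorithm 2.1 (the homogeneous problem)**

Data: $A$, $t=100n\|A\|_F^2$, $\hat x=e/\sqrt t$, and $h=1/2$.

**for** iteration $1,2,\dots$

- Step 1: Factor $J=J(\hat x,t)$ and put $y=A(\hat x-J^{-1}\Phi_t(\hat x))$. If $A^Ty>0$, return $y$. If the orthogonal projection of $\hat x$ onto $\ker A$ is positive, return it.
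- Step 2: Put $t'=t\exp(-h)$. Starting from $x=\hat x$, apply $x\leftarrow x-J^{-1}\tilde\Phi(x)$ exactly $\lceil\log_2(1000\sqrt n)\rceil$ times.
- Step 3: If $x\in\mathcal Q$, accept the step and set $(\hat x,t)=(x,t')$. Otherwise halve $h$.

**end (for)** ∎

The projector in Step 1 is computed once. Each iteration then needs one factorization and $O(\log n)$ back-solves and matrix-vector products.

**Lemma 2.2** *Every iterate is centered. A step is accepted whenever $\|\log x(t')-\log x(t)\|_\infty\le1/16$.*

**Proof:** The initial decrement is at most $\|A\|^2\sqrt n/t\le1/100$. Now let $\hat x$ be centered.

We have $\tilde\Phi(x)-\tilde\Phi(x')=J'(x-x')$, where $J'-A^TA-t'I$ is diagonal with entries between $0.79\hat x_i^{-2}$ and $1.31\hat x_i^{-2}$. Thus $\frac12J\preceq J'\preceq\frac32J$, and the map in Step 2 contracts $\|\cdot\|_J$ by $\frac12$. By (2) and (5), $\|\tilde\Phi(\hat x)\|_{J^{-1}}\le\sqrt n$. So Step 2 ends with $\|\tilde\Phi(x)\|_{J^{-1}}\le1/1000$, within $J$-distance $1/500$ of the unique zero of $\tilde\Phi$.

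If $x\in\mathcal Q$, then $\tilde\Phi(x)=\Phi_{t'}(x)$ and $J(x,t')\succeq\frac12J$. Hence $x$ is centered at $t'$.

Under the last hypothesis of the lemma, (5) gives $\|x(t')/\hat x-e\|_\infty\le0.08$. Then $x(t')$ is the zero of $\tilde\Phi$, and $x\in\mathcal Q$. ∎

**Lemma 2.3** *If $\gamma\ne0$, Algorithm 2.1 stops as soon as $t\le\gamma^4/(100n\|A\|^2)$.*

**Proof:** Write $x=x(t)$, and note that $|\gamma|\le\|A\|$.

Suppose $\gamma>0$. Then $\gamma\|x\|_1\le\|Ax\|\le\sqrt n$, so $t\hat x_i^2\le1/50$. Let $\Delta=-J^{-1}\Phi_t(\hat x)$, so that $|\Delta_i|\le\hat x_i/100$. The vector $y$ of Step 1 satisfies
$$\hat x_i\,a_i^Ty=1-\Delta_i/\hat x_i-t\hat x_i(\hat x_i+\Delta_i)>0 .$$

Suppose $\gamma<0$. Then $\min_ia_i^Tu\le-|\gamma|\,\|u\|$ for all $u$, so the singular values of $A$ are at least $|\gamma|$. By (1) and (2), $a_i^TAx\ge-\sqrt{tn}$. Hence $\|Ax\|\le\sqrt{tn}/|\gamma|\le|\gamma|/(10\|A\|)$, and (1) gives $1/x_i\le|\gamma|/5$. By (5), $\hat x_i>4/|\gamma|$ and $\|A\hat x\|<1$. The projection onto $\ker A$ moves $\hat x$ by less than $1/|\gamma|$, so the result is positive. ∎

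**Remark 2.1** *Step 2 may start at any point within polynomial $J$-distance of $\hat x$, at a cost of $O(\log n)$ more back-solves. An arc predictor as in [19] can therefore be used, although the analysis does not need one.*

### 2.3 From the homogeneous problem to linear programming

We return to $(LP)$. Almost surely, every $m$ columns of $A$ form a basis, and no basic variable or nonbasic reduced cost of any basis is zero. We assume this from now on. If an optimum exists, it is then unique. We denote it by $(x^*,\lambda^*,s^*)$ and its value by $z^*$.

Let $\hat A$ have the columns $(c_i,-a_i)$. Let $E\subseteq\mathbf R^{m+1}$ be a subspace with orthonormal basis $U$. A *call on $E$* runs Algorithm 2.1 on $U^T\hat A$. It returns either
$$(y_0,y)\in E\ \text{ with }\ y_0c-A^Ty>0,\qquad\text{or}\qquad x>0\ \text{ with }\ (c^Tx,-Ax)\perp E .$$
Put $E_\infty=\{y_0=0\}$ and $E_z=\{b^Ty=zy_0\}$.

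**Lemma 2.4** *Two calls decide whether $(LP)$ is infeasible, unbounded or solvable, and give a feasible point $x^0$ in the last case. If $(LP)$ is solvable, the output of a call on $E_z$ decides whether $z<z^*$ or $z>z^*$. When $z>z^*$, it also gives a feasible point of cost at most $z$.*

**Proof:** The first call is on $E_\infty$. Suppose it returns $y$ with $A^Ty<0$. Then $(DP)$ is feasible, and we call on $E_\infty\cap E_0$.

- An output $y'$ has $A^Ty'<0$ and $b^Ty'=0$, so $(LP)$ is infeasible.
- An output $x$ has $Ax=\kappa b$ with $\kappa b^Ty<0$. If $\kappa>0$, then $x/\kappa$ is feasible. If $\kappa<0$, then $y$ proves infeasibility.

Suppose instead that the first call returns $x'>0$ with $Ax'=0$. Adding a multiple of $x'$ to a solution of $Ax=b$ gives $x^0$. We then call on $\mathbf R^{m+1}$.

- An output $x$ forces every dual feasible slack to vanish. Since $c$ is not in the row space of $A$, $(DP)$ is infeasible and $(LP)$ is unbounded.
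- An output $(y_0,y)$ has $y_0c^Tx'>0$. If $y_0>0$, then $(DP)$ is feasible. If $y_0<0$, then $x'$ is an improving ray.

Finally, let $(LP)$ be solvable and call on $E_z$. An output $(y_0,y)$ gives $y_0(c^Tx-z)>0$ for all feasible $x$. So $y_0>0$ implies $z<z^*$, and $y_0<0$ implies $c^Tx^0<z$. An output $x$ has $(c^Tx,Ax)=\kappa(z,b)$ and $0<x^Ts^*=\kappa(z-z^*)$. So the sign of $\kappa$ decides, and for $\kappa>0$ the point $x/\kappa$ is feasible with cost $z$. ∎

**Algorithm 2.2 (linear programming)**

Data: $A$, $b$, $c$, and a power of two $Z$.

- Step 1: Make the first two calls of Lemma 2.4. Stop if $(LP)$ is infeasible or unbounded.
- Step 2: Bisect $[-Z,Z]$ by calls on $E_z$, until the interval has length $1/Z$.
- Step 3: Take the cheapest feasible point found. Form the basis of its $m$ largest coordinates. Return the basic solution if it is optimal, and report failure otherwise. ∎

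## 3 Convergence Analysis

Let $n\ge2$, and let $L\ge\log n$ be a parameter. An event is *likely* if it fails with probability at most $n^C\exp(-L)$. We only intersect polynomially many such events.

We use two standard Gaussian estimates. For a fixed $S\succeq0$, a fixed vector $\mu$ and a standard Gaussian vector $g$, each of
$$g^TSg\le2\,\mathrm{tr}\,S+3L\|S\|,\qquad(\mu+g)^TS(\mu+g)\ge\tfrac12\mathrm{tr}\,S-2L\|S\| \tag{6}$$
has probability at least $1-\exp(-L)$. This follows from [11, Lemma 1] and Anderson's inequality [1].

Next, let $T$ be a fixed symmetric set of unit vectors, with width $w(T)=\mathbf E\sup_{v\in T}g^Tv$, and let $Y$ be a fixed matrix. Gordon's comparison theorem [8] and Gaussian concentration give, with the same probability,
$$\inf_{v\in T}\|YG^Tv\|\ge\|Y\|_F-\|Y\|\big(w(T)+\sqrt{2L}+2\big). \tag{7}$$

### 3.1 Conditioning on a point of the path

**Lemma 3.1** *Let $M$ be any $j\times j$ matrix and let $G$ be standard Gaussian. Then $f=\det(M+G)^2$ satisfies $(\mathbf Ef^2)^{1/2}\le3(j+1)^2\,\mathbf Ef$.*

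**Proof:** Put $P(M,u)=\mathbf E\det(M+\sqrt uG)^2$. By orthogonal invariance we can compute $P$ for diagonal $M$. Distinct principal minors of $G$ are orthogonal, and those of order $l$ have second moment $l!$. Therefore
$$P(M,u)=\int_0^\infty\det S_\xi\,\exp(-\xi)\,d\xi,\qquad S_\xi=MM^T+u\xi I .$$
We have $\nabla_M\det S_\xi=2(\det S_\xi)S_\xi^{-1}M$ and $\|S_\xi^{-1}M\|_F^2\le\mathrm{tr}\,S_\xi^{-1}$. Cauchy–Schwarz and integration by parts give
$$\|\nabla_MP\|_F^2\le\frac{4P}{u}\int_0^\infty(\partial_\xi\det S_\xi)\exp(-\xi)\,d\xi\le\frac{4P^2}{u}.$$
Let $h(r)=\mathbf E\,P(M+\sqrt rG,1-r)^2$. Itô's formula gives $h'(r)=\mathbf E\|\nabla_MP\|_F^2\le4h(r)/(1-r)$. Hence $h(r)\le(1-r)^{-4}h(0)$.

The Hermite expansion of $f$ shows that $h$ is a polynomial of degree at most $2j$ with nonnegative coefficients. So $h(1)\le r^{-2j}h(r)$. Take $r=j/(j+1)$, and note that $h(0)=(\mathbf Ef)^2$ and $h(1)=\mathbf Ef^2$. ∎

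In the next two lemmas, $A=M+G$ is a $K$-smoothed $m\times n$ matrix with $2\le m\le n$. The parameter $t$ is fixed, and $(x,y)$ solves (1). Almost surely $y\ne0$, because $y=0$ implies $Ae=0$.

**Lemma 3.2** *Given $(x,y)$, the matrix $\Pi_yA$ equals $\Pi_yA\Pi_x$. Its conditional law has a density of $L^2$ norm at most $3m^2$ with respect to the law of $\Pi_y(M+G')\Pi_x$, where $G'$ is a fresh standard Gaussian matrix.*

**Proof:** Put $r=x^{-1}-tx$. The map $A\mapsto(x,y)$ takes values in the hypersurface (2). Its fiber over $(x,y)$ is the affine space of matrices
$$A=yr^T/\|y\|^2+A^\perp,\qquad A^\perp=\Pi_yA^\perp\Pi_x .$$
Its differential is given by
$$\mathcal M\begin{pmatrix}\delta x\\ \delta y\end{pmatrix}=\begin{pmatrix}-\delta A^Ty\\ \delta A\,x\end{pmatrix},\qquad\mathcal M=\begin{pmatrix}D^{-1}&A^T\\-A&I\end{pmatrix}.$$
The linear map on the right depends only on $(x,y)$, and its range is $(x,y)^\perp$. Also $\mathcal M^T(x,y)=2(tx,y)$. So $\mathcal M$ maps the tangent space $(tx,y)^\perp$ onto $(x,y)^\perp$, and it multiplies volume there by $\det\mathcal M\cdot\|(x,y)\|/\|2(tx,y)\|$.

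By the coarea formula, the conditional density on the fiber is proportional to the Gaussian density times
$$\det\mathcal M=\det Q\cdot\det\big(I+A^\perp Q^{-1}A^{\perp T}\big),\qquad Q=D^{-1}+rr^T/\|y\|^2 .$$
Choose orthonormal bases of $y^\perp$ and $x^\perp$, the second one diagonalizing $\Pi_xQ^{-1}\Pi_x$. By the Cauchy–Binet formula, the last determinant is a nonnegative combination of squared minors of $A^\perp$, of order at most $m-1$. The coefficients depend only on $(x,y)$. Lemma 3.1 and the triangle inequality in $L^2$ finish the proof. ∎

**Lemma 3.3** *If $K\le\sqrt n$, $L\le n$ and $t\ge\exp(-L)$, then it is likely that $\|\Pi_yMx\|\le C\sqrt{mL}\,\|x\|$.*

**Proof:** Since $\Pi_yAx=0$, it suffices to bound $\Pi_yGx$. For $r\in[0,\sqrt n]$ and a unit vector $u$, let $\xi>0$ solve $\xi^{-1}-t\xi=rA^Tu$. The choice $ru=y$ gives $\xi=x$.

For fixed $(r,u)$, the matrix $\Pi_uG$ is independent of $\xi$. So $\|\Pi_uG\xi\|\le(\sqrt m+a)\|\xi\|$ with probability at least $1-\exp(-a^2/2)$.

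Each $\log\xi_i$ is a $(2\sqrt t)^{-1}$-Lipschitz function of $ra_i^Tu$. On the likely event $\|G\|\le4\sqrt n$, the map $(r,u)\mapsto\Pi_uG\xi/\|\xi\|$ is therefore $\exp(CL)$-Lipschitz. Take a union bound over a net of $\exp(CmL)$ points, with $a$ a large multiple of $\sqrt{mL}$. ∎

### 3.2 Weighted Gaussian matrices

In this subsection, $A=M+G$ is a $K$-smoothed $d\times n$ matrix with $d\le n$. We fix $\rho>0$ and a diagonal matrix $D$ with $D_1\ge\dots\ge D_n>0$. For a subspace $\mathcal Z\subseteq\mathbf R^n$, define the matrix $H_{\mathcal Z}$ by
$$v^TH_{\mathcal Z}v=\rho\|v\|^2+\min_{z\in\mathcal Z}\|A^Tv-z\|_D^2 .$$
Write $H=H_{\{0\}}$ and $H_i=H_{\mathbf Re_i}$. Thus $H_i$ is $H$ with column $i$ left out. Put $\omega_i=a_i^TH_i^{-1}a_i$.

We call $(D,\rho)$ *$k$-balanced* if
$$\sum_{i\le d}\min(1,1/D_i)=k=\rho+\sum_{i>d}\min(1,D_i). \tag{8}$$
Note that $k\le d$. In Lemmas 3.4 and 3.5 we assume (8), together with
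$$k\ge C_0L,\qquad d\ge C_0K^2 ,$$
where $C_0$ is a sufficiently large absolute constant. The constants $C$ in Lemmas 3.4–3.6 do not depend on $C_0$.

**Lemma 3.4** *Fix $\mathcal Z$ of dimension at most 6. Let $f$ be a fixed vector, or let $f=Az$ for a fixed $z\in\mathcal Z$. It is likely that*
$$\|H_{\mathcal Z}^{-1}\|\le C/k,\qquad f^TH_{\mathcal Z}^{-1}f\le C\|f\|^2/d. \tag{9}$$

**Proof:** Let $\Gamma$ be a large absolute constant, fixed in Step 3. Let $q$ be the least integer $\ge k/\Gamma$ such that $D_i\ge1/\Gamma$ for all $i\le d-q$. Either $q=\lceil k/\Gamma\rceil$, or $D_i<1/\Gamma$ for all $i>d-q$. In both cases $k/\Gamma\le q\le k$, by (8). For large $C_0$ we also have $q\ge8L+6$.

Let $\mathcal I=\{1,\dots,d-q\}$, and let $\mathcal J$ be its complement in $\{1,\dots,n\}$. For $i\in\mathcal I$ put $D_i'=\min(D_i,d/k)$. Then $D_i'\ge1/\Gamma$ and $\sum_{\mathcal I}1/D_i'\le2\Gamma k$. Define $F_{\mathcal Z},F,F_i$ like $H_{\mathcal Z},H,H_i$, using only the columns in $\mathcal I$, the weights $D'$, and $\rho=0$. Clearly $F_{\mathcal Z}\preceq H_{\mathcal Z}$.

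*Step 1: a trace bound.* Let $r_i$ be the distance from $a_i$ to the span of the other columns in $\mathcal I$. That span has codimension greater than $q$. By (6), it is likely that all $r_i^2\ge q/4$. The pseudoinverse of $F$ then satisfies
$$\mathrm{tr}\,F^+=\sum_{i\in\mathcal I}\frac1{D_i'r_i^2}\le8\Gamma^2. \tag{10}$$
The kernel of $F$ has dimension $q\le k$, and $F-F_i$ has rank one. Hence $\mathrm{tr}(F_i+\eta I)^{-1}\le C$ for all $\eta\ge k$.

*Step 2: fixed directions.* We show that it is likely that
$$f^T(F_{\mathcal Z}+kI)^{-1}f\le C\|f\|^2/d. \tag{11}$$
The matrix $F_{\mathcal Z}$ depends only on the restriction of $A$ to $\mathcal Z^\perp$, so it is independent of $Az$. We may therefore assume that $f$ is a fixed unit vector.

For $\eta\ge k$, define $W$ by $u^TWu=\min_v\{\eta\|v\|^2+\|u+A_{\mathcal I}^Tv\|_{D'}^2\}$. Its diagonal entries are
$$W_{ii}=\big(1/D_i'+a_i^T(F_i+\eta I)^{-1}a_i\big)^{-1}. \tag{12}$$
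Define $W_*$ in the same way, but restrict $v$ to $f^\perp$ and also minimize over shifts of $u$ by $z_{\mathcal I}$, $z\in\mathcal Z$. Then $0\preceq W_*\preceq(d/k)I$. The restriction increases the form. The shifts decrease it by a matrix of rank at most 6 and norm at most $d/k$. So $\mathrm{tr}\,W_*\ge\mathrm{tr}\,W-6d/k$.

The vector $u=A_{\mathcal I}^Tf$ is Gaussian with identity covariance, and it is independent of $W_*$. The Schur complement formula and (6) show that, likely,
$$\frac1{f^T(F_{\mathcal Z}+\eta I)^{-1}f}=\eta+u^TW_*u\ge\eta+\tfrac12\mathrm{tr}\,W-\frac{CLd}k. \tag{13}$$
We use (13) for $\eta=k,2k,4k,\dots$, up to the first value that is at least $d$. We apply it to $(f,\mathcal Z)$ and to the pairs $(\mu_i/\|\mu_i\|,\mathbf Re_i)$ with $\mu_i\neq0$.

Let $\Omega(\eta)=\max_{i\in\mathcal I}\mu_i^T(F_i+\eta I)^{-1}\mu_i$, and suppose that $\Omega(\eta)\le2$. By Step 1 and (6), $a_i^T(F_i+\eta I)^{-1}a_i\le C$. Then (12) gives $\mathrm{tr}\,W\ge(d-q)/C$. Since $\eta\ge q$ and $k\ge C_0L$, the right side of (13) is at least $d/C$. It follows that $\Omega(\eta)\le CK^2/d\le1$, and hence $\Omega(\eta/2)\le2$.

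At the largest $\eta$ we have $\Omega\le K^2/d\le1$. Downward induction reaches $\eta=k$ and proves (11).

*Step 3: the least eigenvalue.* The first bound in (9) is immediate if $\rho\ge k/2$, so assume $\rho<k/2$. Let $\Delta=\mathrm{diag}(\min(D_i,1/\Gamma))_{i\in\mathcal J}$ and $\varsigma=\mathrm{tr}\,\Delta$. If $q=\lceil k/\Gamma\rceil$, then (8) gives $\varsigma\ge k/(2\Gamma)$. In the other case it gives $\varsigma\ge k/2$. So always $\varsigma\ge q/4$.

Condition on $A_{\mathcal I}$, and let
$$T=\{v:\|v\|=1,\ v^TF_{\mathcal Z}v\le q/\Gamma^2\}.$$
Put $R=(D'^{1/2}A_{\mathcal I}^T)^+$ and $V=\ker A_{\mathcal I}^T+RD'^{1/2}\mathcal Z_{\mathcal I}$. Every $v\in T$ equals $Ru$ modulo $V$, for some $u$ with $\|u\|\le\sqrt q/\Gamma$. Split $v$ into its components in $V$ and $V^\perp$. Since $\dim V\le q+6$, (10) gives
$$w(T)\le\sqrt{q+6}+\|R\|_F\sqrt q/\Gamma\le5\sqrt q .$$

By (11) for the vectors $\mu_i$, the matrix $S=\Delta^{1/2}M_{\mathcal J}^T(F_{\mathcal Z}+kI)^{-1/2}$ has $\|S\|_F^2\le C\varsigma K^2/d$. Let $\Pi$ be the orthogonal projector whose kernel is spanned by $\Delta^{1/2}\mathcal Z_{\mathcal J}$ and the top $q$ left singular vectors of $S$. For $v\in T$ we have $v^T(F_{\mathcal Z}+kI)v\le2k$, and so
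$$\|\Pi\Delta^{1/2}M_{\mathcal J}^Tv\|^2\le2k\|S\|_F^2/q\le C\varsigma K^2/d\le\varsigma/16 .$$

The matrix $Y=\Pi\Delta^{1/2}$ and the set $T$ are independent of $G_{\mathcal J}$. Also $\|Y\|^2\le1/\Gamma$ and $\|Y\|_F^2\ge\varsigma-(q+6)/\Gamma$. Since $q\le4\varsigma$, we can fix $\Gamma$ so that (7) gives $\|YG_{\mathcal J}^Tv\|\ge\frac34\sqrt\varsigma$ on $T$. Thus, for $v\in T$,
$$v^TH_{\mathcal Z}v\ge\|YA_{\mathcal J}^Tv\|^2\ge\varsigma/4\ge q/16 .$$
Unit vectors outside $T$ have $v^TH_{\mathcal Z}v\ge q/\Gamma^2$. This proves the first bound in (9).

That bound gives $F_{\mathcal Z}+kI\preceq CH_{\mathcal Z}$, so the second bound follows from (11). ∎

**Lemma 3.5** *Fix a unit vector $z\in\mathbf R^n$ and vectors $\psi^1,\psi^2\perp z$. The following events are likely.*

*(a) $\omega_i\ge1/100$ for all $i$.*

*(b) Some $u$ satisfies $u^TA\psi^1=u^TA\psi^2=0$ and $\rho\|u\|^2+\|A^Tu-z\|_D^2\le100$.*

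**Proof:** We first show that $\mathrm{tr}\,H^{-1}>1/32$. By (6) and (9), it is likely that for all $i$,
$$\omega_i\le2\mu_i^TH_i^{-1}\mu_i+4\,\mathrm{tr}\,H_i^{-1}+6L\|H_i^{-1}\|\le4\,\mathrm{tr}\,H^{-1}+\tfrac18 .$$
Put $\ell_i=D_ia_i^TH^{-1}a_i=D_i\omega_i/(1+D_i\omega_i)$. The identity $\mathrm{tr}(H^{-1}H)=d$ reads
$$\sum_{i\le d}(1-\ell_i)=\rho\,\mathrm{tr}\,H^{-1}+\sum_{i>d}\ell_i .$$
Suppose $\mathrm{tr}\,H^{-1}\le1/32$, so that all $\omega_i\le1/4$. If $D_d\ge2$, then by (8) the left side is at least $4k/3$ and the right side is at most $k$. If $D_d<2$, the left side is at least $4k/5$ and the right side is at most $k/2$. Both cases are impossible.

Since $\mathrm{tr}\,H_i^{-1}\ge\mathrm{tr}\,H^{-1}$, part (a) follows from (6) and (9).

For (b), put $g=Az$ and $V=\{A\psi^1,A\psi^2\}^\perp$. Let $S$ be the inverse of the form $\rho I+A\Pi_zD\Pi_zA^T$ on $V$, extended by zero on $V^\perp$. It is independent of $g$. On $V\cap g^\perp$, which has codimension at most 3, this form agrees with $H$. By interlacing, the $j$th largest eigenvalue of $S$ is at least the $(j+3)$rd largest eigenvalue of $H^{-1}$.

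Truncate the eigenvalues of $S$ at the bound $C/k$ of (9). The resulting matrix has trace at least $1/32-3C/k$, so (6) gives $g^TSg\ge1/100$. Take $u=Sg/(g^TSg)$. Then $u\in V$ and $A^Tu-z=\Pi_zA^Tu$. The expression in (b) equals $1/(g^TSg)$. ∎

### 3.3 The relative derivative

**Lemma 3.6** *Let $C_0\max(K^2,L)\le d\le n$. Fix $t>0$ and $x>0$ with $t\|x\|^2\le n$, and define $D$ by (3). Let $A=M+G$ be a $K$-smoothed $d\times n$ matrix with $\|Mx\|\le C\sqrt{dL}\|x\|$. It is likely that every solution of*
$$x^T\nu=0,\qquad A\nu=v,\qquad\Pi_xA^Tv+D^{-1}\nu=\phi:=\alpha_1tx+\alpha_2x^{-1} \tag{14}$$
*with $|\alpha_1|,|\alpha_2|\le2$ satisfies $\|\nu/x\|_\infty\le CK\sqrt{C_0nL/d}$.*

**Proof:** *Step 1: balancing the weights.* Order the indices so that $D_1\ge\dots\ge D_n$, and put
$$\varphi_+(\tau)=\sum_{i\le d}\min(1,\tau/D_i),\qquad\varphi_-(\tau)=\frac1\tau+\sum_{i>d}\min(1,D_i/\tau).$$
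The first function rises from $0$ to $d$, and the second falls from $\infty$ to $0$. They agree at some $\tau$. If their common value is at least $C_0L$, call it $k$ and put $\tau_-=\tau_+=\tau$. Otherwise put $k=C_0L$ and choose $\tau_-<\tau_+$ with $\varphi_\pm(\tau_\pm)=k$.

Let $\tilde D_i$ be the median of $D_i/\tau_+$, $1$ and $D_i/\tau_-$, and let $\tilde\rho=1/\tau_-$. Then $(\tilde D,\tilde\rho)$ is $k$-balanced, and
$$\tau_-(\tilde D,\tilde\rho)\le(D,1)\le\tau_+(\tilde D,\tilde\rho). \tag{15}$$
We apply Section 3.2 to these weights and write $\tilde H_{\mathcal Z}$ for the resulting matrices.

Let $B=\{i:D_i>\tau_+\}$ and $N=\{i:D_i<\tau_-\}$, and let $U$ contain the other indices. Put
$$\epsilon_i=\min(\tilde D_i,1/\tilde D_i),\qquad w_i=x_i^2/D_i=1+tx_i^2,\qquad R^2=\sum_i\epsilon_iw_i .$$
We have $\sum\epsilon_i\le2k$ and $\sum w_i\le2n$. Since all $D_i\le1/t$, we also have $k\ge d\min(1,t\tau_+)$. If $w_i>2$, then $D_i>1/(2t)$, and so $\epsilon_i\le\min(1,\tau_+/D_i)\le2k/d$. Therefore
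$$R^2\le8kn/d. \tag{16}$$

Let $\phi^1=tx$, $\phi^2=x^{-1}$ and $\psi^j=D\phi^j_N$. From $0\le\phi_i^j\le x_i/D_i$ we obtain $0\le\psi^j\le x_N$ and
$$\tau_+\|\phi_B^j\|^2\le R^2,\qquad\|\phi_U^j\|_D^2\le R^2,\qquad\|\psi^j\|^2\le\tau_-R^2. \tag{17}$$
Let $\mathcal Z$ be the span of $x$ and the four vectors $\phi^j_{B\cup U}$, $\psi^j$. All these objects are deterministic. The likely events below are defined in terms of them, and do not depend on the chosen solution of (14).

*Step 2: an energy bound.* Put $\psi=D\phi_N$, $\nu'=\nu-\psi$ and $\theta=v^TAx/\|x\|^2$. By (14),
$$D^{-1}\nu'=\phi_{B\cup U}+\theta x-A^Tv .$$
Define $\mathcal E=\|\nu'\|_{D^{-1}}^2+\|v\|^2$. The last equation, (14) and (15) give
$$\mathcal E\ge\tau_-\,v^T\tilde H_{\mathcal Z}v,\qquad\mathcal E=\phi_U^T\nu'+\phi_B^T\nu'+v^TA\Pi_x\psi. \tag{18}$$
We bound the three terms on the right for $j=1$ and $j=2$ separately.

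The first term is at most $R\sqrt{\mathcal E}$ in absolute value, by (17).

For the second term, we may assume $\phi_B^j\ne0$. Apply Lemma 3.5(b) to $z=\phi_B^j/\|\phi_B^j\|$. Since $A\nu'=v-A\psi$, (15) gives
$$|z^T\nu'|=|(z-A^Tu)^T\nu'+u^Tv|\le10\sqrt{\tau_+\mathcal E}.$$
So this term is at most $10R\sqrt{\mathcal E}$.

For the third term, (9) and (18) give the bound $C\|A\Pi_x\psi^j\|\sqrt{\mathcal E/(\tau_-d)}$. By (6), it is likely that $\|A\Pi_x\psi^j\|\le C\sqrt d\|\psi^j\|+K\|\Pi_x\psi^j\|_1$. Altogether,
$$\sqrt{\mathcal E}\le CR+CK\max_j\|\Pi_x\psi^j\|_1/\sqrt{\tau_-d}.$$

We estimate the $\ell_1$ norm in two ways. By (17), it is at most $\sqrt{n\tau_-}R$. Next, $\Pi_x\psi^j=\psi^j-\zeta x$ with $|\zeta|\le\|\psi^j\|/\|x\|\le1$. At most $d+k\le2d$ indices lie outside $N$, and
$$\|x_N\|_1=\sum_{i\in N}\sqrt{\tau_-\epsilon_iw_i}\le2\sqrt{\tau_-kn}.$$
By (16), it follows that $\|\Pi_x\psi^j\|_1\le2\|x_N\|_1+\sqrt{2d}\|\psi^j\|\le C\sqrt{\tau_-kn}$. The two estimates and (16) yield
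$$\mathcal E\le CK^2\frac nd\min(k,R^2). \tag{19}$$

We also have the deterministic bound $\mathcal E\le Cn$. Indeed, $\|\nu\|_{D^{-1}}^2+\|v\|^2=\phi^T\nu$, and $\|\psi\|_{D^{-1}}^2\le\|\phi\|_D^2\le8n$.

Since $D_i\le x_i^2$, we have $|\nu_i|/x_i\le2+\sqrt{\mathcal E}$. If $k=C_0L$, then (19) proves the lemma. From now on $\tau_-=\tau_+=\tau$.

*Step 3: the multiplier $\theta$.* Now $\epsilon_i\le D_i/\tau$, so $R^2\le\|x\|^2/\tau$. It is likely that $\|Ax\|\le C\sqrt{dL}\|x\|$. Using (9) with $f=Ax$, and then (18) and (19), we find
$$\tau|\theta|\le C\,\frac{\|Ax\|}{\sqrt d\,\|x\|}\cdot\frac{\sqrt{\tau\mathcal E}}{\|x\|}\le CK\sqrt{nL/d}. \tag{20}$$

*Step 4: leaving out one column.* Put $\chi=\phi+\theta x$, so that $\nu=D(\chi-A^Tv)$. Let $H_i=\tau\tilde H_i=I+\sum_{l\ne i}D_la_la_l^T$ and $\omega_i=a_i^TH_i^{-1}a_i$. Lemma 3.5(a) gives $\omega_i\ge1/(100\tau)$. Define
$$v^{(i)}=H_i^{-1}\sum_{l\ne i}D_l\chi_la_l .$$
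From $v=A\nu$ we obtain
$$v=v^{(i)}+\nu_iH_i^{-1}a_i,\qquad(1/D_i+\omega_i)\nu_i=\chi_i-a_i^Tv^{(i)}. \tag{21}$$

The vector $\chi$ lies in the fixed span of $x$ and $x^{-1}$. So $v^{(i)}$ lies in a subspace of dimension at most two that is independent of $a_i$. By (6), it is likely that $|(a_i-\mu_i)^Tv^{(i)}|\le C\sqrt L\|v^{(i)}\|$.

Let $\|\cdot\|_*$ be the norm defined by $\tau\tilde H_{\mathcal Z+\mathbf Re_i}$. By (18) and (21), $\|v^{(i)}\|_*\le\sqrt{\mathcal E}+|\nu_i|\sqrt{\omega_i}$. Apply both parts of (9) to this subspace, with $f=\mu_i$. We get
$$|a_i^Tv^{(i)}|\le\frac\delta{\sqrt\tau}\big(\sqrt{\mathcal E}+|\nu_i|\sqrt{\omega_i}\big),\qquad\delta=C\Big(\sqrt{\frac Lk}+\frac K{\sqrt d}\Big).$$
For large $C_0$ we have $\delta\le1/20$, and hence $\delta\sqrt{\omega_i/\tau}\le\omega_i/2$. Then (21) gives
$$(1/D_i+\omega_i/2)\,|\nu_i|\le|\phi_i|+|\theta|x_i+\delta\sqrt{\mathcal E/\tau}.$$
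The factor on the left is at least each of $1/D_i$, $1/(200\tau)$ and $1/(10\sqrt\tau\,x_i)$. Therefore
$$|\nu_i|/x_i\le2+200\tau|\theta|+10\,\delta\sqrt{\mathcal E}.$$
The second term is bounded by (20). In the third, use (19) for $\sqrt{L\mathcal E/k}$ and use $\mathcal E\le Cn$ for $K\sqrt{\mathcal E/d}$. ∎

**Theorem 3.1** *Let $A$ be a $K$-smoothed $m\times n$ matrix with $m\le n$ and $n\ge2$. For every $p\ge1$ and every fixed $t\ge n^{-p}$, with probability at least $1-n^{-p}$ the path (1) satisfies*
$$\left\|\frac{\dot x}{x}\right\|_\infty\le C_pK\sqrt{\frac nm\log n}.$$

**Proof:** Let $L$ be a large multiple of $p\log n$, and let $d=m-1$. If $d<C_0\max(K^2,L)$, the bound $\sqrt n$ of Lemma 2.1 suffices.

Otherwise, condition on $(x,y)$ and assume the conclusion of Lemma 3.3, which depends only on $(x,y)$. Identify $y^\perp$ with $\mathbf R^d$. Since $\Pi_yA=\Pi_yA\Pi_x$, system (4) is system (14) for the matrix $\Pi_yA$.

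System (14) depends on its matrix only through the restriction to $x^\perp$. For the matrix $\Pi_y(M+G')$, the conclusion of Lemma 3.6 fails with probability at most $n^C\exp(-L)$. By Lemma 3.2 and Cauchy–Schwarz, it fails for $\Pi_yA$ with conditional probability at most $3m^2(n^C\exp(-L))^{1/2}$. Finally, $\|\dot x/x\|_\infty\le1+\|\nu/x\|_\infty$ by Lemma 2.1. ∎

### 3.4 Iteration counts

Two termination estimates remain. The first follows the approach of [5], and the second is a variant of the estimates in [15]. We prove them in our normalization.

**Lemma 3.7** *Let $A$ be a $K$-smoothed $m\times n$ matrix with $m\le n$ and $K\le2n$. With probability at least $1-n^{-p}$, we have $\|A\|\le n^{C_p}$ and $|\gamma|\ge n^{-C_p}$.*

**Proof:** The bound on $\|A\|$ follows from (6). By [3], a Gaussian vector in $\mathbf R^m$ with identity covariance lies within distance $\delta$ of the boundary of a fixed convex set with probability at most $8m^{1/4}\delta$. So, except with probability $8n^3\delta$, the following holds for all $i\le j\le n$: the vector $-a_i$ is farther than $\delta$ from the boundary of $\mathrm{cone}\{a_l:l\le j,\ l\ne i\}$.

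Let $\gamma_j$ be the margin of the first $j$ columns. If $\gamma_j>0$, it is the norm of a convex combination of these columns. Some $a_i$ has weight at least $1/n$ in that combination. Then $-a_i$ lies outside the cone of the others, within distance $n\gamma_j$ of it. Hence $\gamma_j\ge\delta/n$. This settles the case $\gamma>0$.

Otherwise let $j\geq 2$ be the first index with $\gamma_j\le0$. Then $-a_j$ lies in the cone of the earlier columns, at depth greater than $\delta$. For every unit vector $y$ we can write
$$-a_j-\delta y=\sum_{l<j}\xi_la_l,\qquad\xi\ge0,\qquad\|\xi\|_1\le(\|A\|+\delta)/\gamma_{j-1}.$$
The inner product with $y$ gives $\min_la_l^Ty\le-\delta/(1+\|\xi\|_1)$. Take $\delta$ to be a suitable negative power of $n$. ∎

**Theorem 3.2** *Let $A$ be a $K$-smoothed $m\times n$ matrix with $m\le n$, $n\ge2$ and $K\le2n$. For every $p\ge1$, with probability at least $1-n^{-p}$, Algorithm 2.1 solves the homogeneous problem in at most $C_pK\sqrt{n/m}\,\log^{3/2}n$ iterations.*

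**Proof:** By Lemmas 2.3 and 3.7, except with probability $n^{-p}/2$, all values of $t$ and $t'$ lie in a fixed interval $[n^{-a},n^a]$. Here $a$ depends only on $p$. Let $\Lambda\ge1$ be the bound of Theorem 3.1 for an exponent $p'\ge a$. By Lemma 2.1,
$$\mathbf E\int_{n^{-a}}^{n^a}\big(\|\dot x/x\|_\infty-\Lambda\big)_+\frac{dt}t\le2a\,n^{1/2-p'}\log n .$$
For large $p'$, Markov's inequality makes the integral at most $1/32$, except with probability $n^{-p}/2$.

By Lemma 2.2, every step with $h\le1/(32\Lambda)$ is then accepted. So $h\ge1/(64\Lambda)$ throughout. There are $O(\log(2\Lambda))$ rejected steps and $O(a\Lambda\log n)$ accepted ones. ∎

**Lemma 3.8** *Let $\hat A$ be $K$-smoothed with $K\le2n$, and let $\|b\|=1$. There is $\delta=n^{-C_p}$ with the following property. With probability at least $1-n^{-p}$, either $(LP)$ has no optimum, or all nonzero entries of $x^*$ and $s^*$ exceed $\delta$.*

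**Proof:** Let $\xi$ be Gaussian with covariance $\eta^2I$, and suppose the sets $S+j\delta a$, $j=0,1,\dots$, are disjoint. A shift by $j\delta a$ changes probabilities by at most $j\delta\|a\|/\eta$. Hence, for every integer $r\ge1$,
$$\Pr(\xi\in S)\le1/r+r\delta\|a\|/\eta. \tag{22}$$

If $s_i^*>0$, adding $j\delta$ to $c_i$ adds $j\delta$ to $s_i^*$. So (22), with $\xi=c$ and $a=e_i$, bounds $\Pr(0<s_i^*\le\delta)$.

If $x_i^*>0$, adding $j\delta a_i$ to the right-hand side adds $j\delta$ to $x_i^*$. So (22) also bounds $\Pr(0<x_i^*\le\delta)$ for the data $(A,b+\eta g,c)$, where $g$ is a fresh standard Gaussian vector.

To return to $b$, put $T=I+\eta gb^T$. The data $(A,b,c)$ and $(TA,b+\eta g,c)$ have the same primal solution. Given $g$, Pinsker's inequality bounds the total variation distance between $TA$ and $A$ by $CK\sqrt n\,\eta\|g\|$. Choose $\eta$, then $1/r$, then $\delta$ as sufficiently small negative powers of $n$, and take a union bound over $i$. ∎

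**Theorem 3.3** *Under Assumptions 1 and 2, for every $p\ge1$ there is a choice $Z\le n^{C_p}$, depending only on $n$ and $p$, such that the following holds with probability at least $1-n^{-p}$. Algorithm 2.2 finds the exact optimum of $(LP)$ and $(DP)$, or correctly reports that $(LP)$ is infeasible or unbounded. It uses at most*
$$C_p\Big(1+\frac1\sigma\Big)\sqrt{\frac nm}\,\log^{5/2}n$$
*iterations of Algorithm 2.1 in total.*

**Proof:** The matrix $\hat A$ is $K$-smoothed with $K=1+1/\sigma$. We first choose $Z$ so that Step 3 succeeds when $(LP)$ is solvable.

The margin of the call on $E_{z^*}$ is zero. Indeed, $(1,\lambda^*)\in E_{z^*}$ has nonnegative slacks, while $\hat Ax^*\perp E_{z^*}$ with $0\ne x^*\ge0$. A rotation through an angle at most $1/|z^*|$ carries $E_{z^*}$ to $E_\infty$. So the margin of the call on $E_\infty$ has absolute value at most $\|\hat A\|/|z^*|$. Lemma 3.7 now gives $|z^*|\le n^{C_p}$.

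Apply Lemma 3.8, with $K+1$ in place of $K$, to the costs $c$ and $c+\delta e_i$, $1\le i\le n$. Choose $Z\le n^{C_p}$ larger than both $2/\delta^2$ and the bound on $|z^*|+1$. By Lemma 2.4, Step 2 yields a feasible $x$ with $c^Tx\le z^*+\delta^2/2$.

If $x_i^*=0$, then $\delta x_i\le s_i^*x_i\le\delta^2/2$, so $x_i\le\delta/2$.

If $x_i^*>0$, let $x'$ be the optimum for the cost $c+\delta e_i$. If $x_i'$ were zero, its reduced cost would exceed $\delta$. Then $x'$ would also be optimal for $c$, contrary to uniqueness. Hence $x_i'>\delta$, and
$$c^Tx+\delta x_i\ge c^Tx'+\delta x_i'>z^*+\delta^2 .$$
Thus $x_i>\delta/2$. Step 3 therefore selects the optimal basis.

The algorithm makes $O(\log Z)$ calls. Their subspaces belong to a fixed family of $O(Z^2)$ subspaces, of dimension between $m-1$ and $m+1$. Each member of the family defines a $K$-smoothed matrix. Apply Theorem 3.2 with a larger exponent, and take a union bound over the family. ∎

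## 4 Conclusions

We proved a smoothed form of the derivative bound suggested by Yang's experiments, for the first derivative of a homogeneous central path. For $\sigma\ge1/n$, it leads with high probability to the exact solution of smoothed linear programs in $\tilde O((1+1/\sigma)\sqrt{n/m})$ linear solves. When $n=O(m)$, the dimension enters only through logarithms.

No lower bound is claimed. We do not know whether the dependence of the iteration count on $1/\sigma$ can be reduced, or whether a weighted path removes the factor $\sqrt{n/m}$.
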